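# Linear Speedup without Extra Overfitting: Tight Generalization Analysis of Federated Zeroth-Order Optimization on Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated zeroth-order optimization (FedZO) gains a linear speedup by averaging $M$ clients that probe independent random directions. It thereby reads $M$ times as many loss values from the training data. We show that this speedup has essentially no statistical cost. Suppose each client combines fresh Gaussian directions using $k$ bits of coefficients, chosen arbitrarily after seeing the directions. Then $T$ adaptive sums of such messages carry only $\tilde O(Tk)$ bits about all the datasets together, in every dimension. For $N$ clients with $n$ samples each and $b$ directions per client and round, finite-precision FedZO therefore has generalization error $\tilde O(\sqrt{Tb/(nN)})$. The bound needs no convexity, smoothness or continuity, and allows any step sizes, smoothing radius and local steps. We prove a lower bound for FedZO itself that matches it up to logarithms. First-order training can overfit exponentially sooner. For asynchronous training, the bound does not depend on delays, but removing the aggregation buffer can make overfitting $N$ times faster, up to logarithms.

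## 1 Introduction

FedZO [2] trains a shared model when clients can evaluate their losses but cannot differentiate them. Each client measures finite differences along its own random directions, and the server averages the updates. Since the directions are independent across clients, a cohort of size $M$ reduces the variance by a factor $M$. We ask how long this process can reuse its data before the training loss stops predicting the test loss.

Existing answers rely on algorithmic stability [3]. Nikolakakis et al. [4] treated a single machine. Chen, Chen, Gu and Deng [1] gave the first bounds for FedZO, with the aims of removing the Lipschitz condition and covering heavy tails and asynchrony. These analyses compare two trajectories and view the finite-difference estimator as a perturbed gradient. They need smooth losses and a small smoothing radius. On non-convex problems they grow exponentially in the sum of the step sizes, which essentially confines them to steps of order $1/t$. Constant steps and black-box objectives such as the 0–1 loss are out of their reach.

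Information-theoretic bounds [5, 6, 7] need no regularity, but the information must be controlled. Counting transmitted bits charges every client separately. With full participation this gives $\tilde O(\sqrt{Tb/n})$, so federation brings no benefit. Refined federated bounds are stated through information terms that still have to be estimated [9, 10], or give explicit gains for one-round averaging of linear and location models [8]. Known leakage bounds for aggregated gradients scale with the rank of the gradient covariance and need distributional assumptions [11].

One may hope that the random directions act as protective noise. Gratton et al. [12] pursued this for privacy through a Gaussian approximation. Wang and Tang [13] proved privacy for directional derivatives when neighboring gradients are relatively close, while Gupta et al. [14] showed that differential privacy fails in general. Two obstacles face an unconditional information bound. First, a client's coefficients depend on the same directions that should hide them. Second, after one round the datasets are no longer independent given the transcript, so one-round bounds do not compose [15].

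We overcome both. The argument adapts the dependence-balance principle of Hekstra and Willems [16], which limits the gain from feedback in Gaussian multiple-access channels [17] (see also Thomas [18]). Those channels have independent additive noise, whereas ours has none. Our contributions are as follows.

- *Information in a sum of zeroth-order messages.* With memoryless clients, the transcript carries at most twice the information that one client could send in the clear, plus logarithmic terms. With arbitrary client memory, the bound holds with one more logarithmic factor (Theorem 1).
- *Tight generalization rate of FedZO.* After $\mathsf Q$ finite differences in total, the worst-case error is $\tilde\Theta(\sqrt{\mathsf Q/(MnN)})$ until it saturates (Corollary 1 and Theorem 3). The number of queries that can be spent safely is thus linear in the cohort size. First-order training admits no such bound (Theorem 5).
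- *Guarantees for asynchronous FedZO.* Buffered updates obey the same bound under arbitrary delays. Unbuffered updates can overfit in one pass over the clients (Theorem 6).

## 2 Preliminaries

Logarithms are natural, and $\tilde O$ hides logarithmic factors. All maps are measurable maps between standard Borel spaces. Appendix A lists the main symbols.

Client $i\in[N]$ holds $S_i=(z_{i1},\dots,z_{in})\sim\mathcal D_i^n$, independently of the other clients, and has a loss $f_i(w;z)$ on $w\in\mathbb R^d$. The population and empirical risks are

$$F(w)=\frac1N\sum_{i=1}^N\mathbb E_{z\sim\mathcal D_i}f_i(w;z),\qquad F_S(w)=\frac1{nN}\sum_{i=1}^N\sum_{j=1}^n f_i(w;z_{ij}).$$

We assume $F$ is finite and write $\operatorname{gen}(w)=F(w)-F_S(w)$.

Algorithm 1 is FedZO with Gaussian directions and explicit numerical precision. The map $Q$ rounds a scalar to the nearest point of $\delta\cdot\{-P,\dots,P\}$. We put $p=\log(2P+1)$, where $P\ge1$ is an integer.

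---

**Algorithm 1** Synchronous FedZO

**Require:** initial model $w^1$; step sizes $\eta_t$; radius $\mu$; cohort size $M$; local steps $H$; batch sizes $b_1,b_2$

For $t=1,\dots,T$:

1. Select a set $\mathcal M_t$ of $M$ clients, independently of the data and directions.
2. Each $i\in\mathcal M_t$ sets $x=w^t$ and repeats the following $H$ times. It takes a minibatch of $b_1$ samples with average loss $f_B$, draws independent $v_1,\dots,v_{b_2}\sim\mathcal N(0,I_d)$, and updates
$$x\leftarrow x-\frac{\eta_t}{b_2}\sum_{l=1}^{b_2}Q\!\left(\frac{f_B(x+\mu v_l)-f_B(x)}{\mu}\right)v_l .$$
3. Let $w^{t+1}$ be the average of the local models.

**Ensure:** $w^{T+1}$

---

Our upper bounds use only the following structure.

**Definition 1.** Let $\mathcal A\subset\mathbb Z^b$ have $K$ elements, each of norm at most $R$, where $R\ge1$. A *direction-sum protocol* on inputs $S_1,\dots,S_N$ runs for $T$ rounds. In round $t$, the server chooses a set $\mathcal M_t$ of at most $M$ clients as a function of $G^{<t}$. Each chosen client draws a fresh standard Gaussian matrix $V_i^t\in\mathbb R^{d\times b}$ and fresh private coins $\omega_i^t$, and computes $A_i^t\in\mathcal A$. The sum

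$$G^t=\sum_{i\in\mathcal M_t}V_i^tA_i^t$$

is then announced. The protocol is *memoryless* if $A_i^t$ is a function of $(S_i,G^{<t},V_i^t,\omega_i^t)$. It is *stateful* if $A_i^t$ may also depend on the client's own earlier matrices and coins. The output $\hat w$ is any function of $G^{1:T}$. Independent public coins are allowed, and we condition on them.

**Remark 1.** Algorithm 1 is memoryless, with $b=Hb_2$, $K=(2P+1)^b$ and $R=P\sqrt b$. Definition 1 also covers one-point, sign and comparison estimators, and any server optimizer. Stateful protocols cover control variates and error feedback applied before projection onto the fresh directions. No cryptography is assumed. It suffices that training uses the messages only through their sums.

**Remark 2.** For the 0–1 loss, $Q$ changes nothing if $\delta=1/(b_1\mu)$ and $P=b_1$. In general, some limit on precision is necessary. With real coefficients and $b=1$, client $i$ could divide any number $c_i$ by the first entry of its direction. The first entry of $G^1$ would then be exactly $\sum_i c_i$, which can encode all the data.

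## 3 Evaluating the Generalization of FedZO via Information

The main theorem bounds the information in the whole transcript. All proofs are in Appendix B.

**Theorem 1.** *Let $S_1,\dots,S_N$ be independent, with arbitrary laws. Then $I(S;G^{1:T})\le\mathcal I$, where*

*(a) for every memoryless direction-sum protocol,*
$$\mathcal I=T\left[2\log(MK)+\tfrac32\log(1+MR^2)\right];$$

*(b) for every stateful direction-sum protocol,*
$$\mathcal I=18\,T\log_2(2R)\log(2MK).$$

The clients choose $TM\log K$ nats of coefficients, and the server receives $Td$ exact real numbers. Yet the bound is independent of $d$ and only logarithmic in $M$.

The proof combines two opposing inequalities. A single sum can be very informative about the clients jointly only if it is even more informative about them individually (Lemma 4). Independent inputs forbid this on average over the whole run (Lemma 3). Stateful clients also remember directions that earlier sums have made dependent. We control this effect with a Brascamp–Lieb inequality (Lemma 5).

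**Assumption 1.** There are functions $\Delta_i(z,z')\ge\sup_w|f_i(w;z)-f_i(w;z')|$ and a number $\Delta>0$ such that $\frac1N\sum_i\mathbb E\,\Delta_i(z,z')^2\le\Delta^2$ for independent $z,z'\sim\mathcal D_i$.

Every loss with values in $[0,1]$ satisfies this with $\Delta=1$. Heavy tails with two moments and arbitrary data-independent regularizers are also allowed.

**Theorem 2.** *Let $\hat w$ be the output of a direction-sum protocol, and let $\mathcal I$ be as in Theorem 1.*

*(a) Under Assumption 1,*
$$\mathbb E|\operatorname{gen}(\hat w)|\le\Delta\sqrt{2(\mathcal I+\log2)/(nN)}.$$

*(b) Without Assumption 1, suppose $\mathbb P(|\operatorname{gen}(w)|>\epsilon)\le e^{-u}$ for every fixed $w$, where $u>0$. Then*
$$\mathbb P(|\operatorname{gen}(\hat w)|>\epsilon)\le(\mathcal I+\log2)/u.$$

### 3.1 Tight Generalization Analysis of General FedZO

**Corollary 1.** *Under Assumption 1, for all $d$, $\mu$, $b_1$ and $\{\eta_t\}$, every function $\hat w$ of the iterates of Algorithm 1 satisfies*

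$$\mathbb E|\operatorname{gen}(\hat w)|\le4\Delta\sqrt{\frac{T(Hb_2\,p+\log M)}{nN}}.\tag{1}$$

The last iterate of FedZO attains this rate up to logarithms, even on smooth losses.

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose $C=N/M$ and $\tau=T/C$ are integers and $c_0b_2\tau\ge\log^2(eC)$. Split the clients into $C$ cohorts and use each for $\tau$ consecutive rounds, with $H=1$ and full local batches. Then there are 1-smooth losses with $\Delta\le2$, a dimension $d\le Tb_2$, a constant step size, and parameters $\mu,\delta,P$ with $p=O(\log(2nNTb_2))$, such that*

$$\mathbb E\operatorname{gen}(w^{T+1})\ge c_1\min\left\{1,\ \frac1{\log(eC)}\sqrt{\frac{Tb_2}{nN}}\right\}.$$

Taking $M=N$ gives full participation. The total number of finite differences is $\mathsf Q=TMHb_2$, so worst-case overfitting begins at $\mathsf Q=\tilde\Theta(M\cdot nN)$.

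Table 1 compares the bounds. The stability bounds can be smaller in their own regime of smooth losses and rapidly decaying steps.

Table 1: Non-convex generalization bounds with $nN$ samples in total ($b=Hb_2$; $\beta$ is the smoothness constant; other loss constants are omitted).

| Result | Bound | Step size | Regularity in $w$ |
|---|---|---|---|
| SGD [3], zeroth-order search [4] | $T^{\beta c/(\beta c+1)}/(nN)$ | at most $c/t$ | Lipschitz, smooth |
| FedZO [1, Cor. 1], $b_2>d$ | $((nN)^{-1}+\mu)\sqrt T\log T$ | $\eta_1/t$ | Lipschitz, smooth |
| Bit counting, via [5, 6] | $\sqrt{TMbp/(nN)}$ | any | none |
| Corollary 1 | $\sqrt{T(bp+\log M)/(nN)}$ | any | none |
| Theorem 3 (lower bound) | $\tilde\Omega(\min\{1,\sqrt{Tb/(nN)}\})$ | constant | smooth |

### 3.2 Learning Guarantees of FedZO with Lipschitz Losses

At a fixed optimization accuracy, the linear speedup becomes a gain in generalization.

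**Corollary 2.** *Let the losses be 1-Lipschitz, 1-smooth and $[0,1]$-valued. Let $\epsilon\in(0,1)$, $H=1$ and $b_2\le\min\{d,\,d/(M\epsilon^2)\}$, and sample cohorts and minibatches uniformly. Take $\eta_t=\eta=\epsilon^2Mb_2/(72d)$ and $T=\lceil12/(\eta\epsilon^2)\rceil$. For suitable $\mu,\delta,P$ with $p=O(\log(2d/\epsilon))$, an iterate $\hat w$ chosen uniformly from $w^1,\dots,w^T$ satisfies*

$$\mathbb E\|\nabla F_S(\hat w)\|^2\le\epsilon^2,\qquad\mathbb E|\operatorname{gen}(\hat w)|=\tilde O\!\left(\epsilon^{-2}\sqrt{\frac d{MnN}}\right).$$

For fixed $\epsilon$, this improves the uniform-convergence rate $\sqrt{d/(nN)}$ by a factor $\sqrt M$.

Lipschitz continuity also lets us remove the rounding and use directions on a sphere or ball, as in [1, 2]. The price is a further factor of about $\sqrt{TH}$.

**Theorem 4.** *Let Assumption 1 hold, let the losses be $L$-Lipschitz, and let $0\le\eta_t\le\eta$. Run Algorithm 1 without rounding, using any rotation-invariant direction law with $\mathbb E\|v\|^4\le3d^2$. Then (1) holds for $w^{T+1}$, up to an absolute constant, with $p$ replaced by*

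$$TH\log\!\left(1+4\eta L\sqrt d/\mu\right)+\log\!\left(2+L\mu dnN/\Delta\right).$$

*In particular, $\mathbb E|\operatorname{gen}(w^{T+1})|=\tilde O(\Delta TH\sqrt{b_2/(nN)})$.*

Gradient descent, the first-order counterpart of FedZO, satisfies no comparable bound.

**Theorem 5.** *For all $n,N$ there are a distribution and a loss in dimension $d=O(nN\log(2nN))$ with the following properties. The Lipschitz and smoothness constants are absolute, and $\Delta\le2$. Gradient descent on $F_S$ with step size 1 has $\mathbb E\operatorname{gen}\ge1/4$ after $\lceil\log_2(nN)\rceil+2$ rounds.*

On this problem, take $M=N$, $H=1$, full local batches, $b_2=\lceil d/(N\epsilon^2)\rceil$, and $\mu,\delta,P$ as in Corollary 2. FedZO then estimates every gradient to mean-square error $O(\epsilon^2)$. By (1), it still needs $\tilde\Omega(\epsilon^2N)$ rounds to overfit.

## 4 Learning Guarantees under Asynchrony

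A *message* is the vector $VA$ produced by the local loop of Algorithm 1, started from any earlier global iterate. Each server update subtracts a multiple of a sum of messages. The schedule is independent of the data and directions.

**Theorem 6.** *Let Assumption 1 hold, and let $T$ count server updates.*

*(a) Suppose each update uses at most $M$ previously unused messages from distinct clients, as in buffered aggregation [19]. Then (1) holds for arbitrary delays.*

*(b) Suppose each update sums the latest message of every client, as in [1, Eq. (7)], and no message is used in more than $t_0+1$ updates. Then (1) holds with $M=N$ and with $T$ replaced by $(t_0+1)T$.*

*(c) Suppose each message is applied on arrival. There is a 1-smooth problem with $\Delta\le2$, $H=1$, $b_2=\Theta(n\log^2(eN))$ and $p=O(\log(2nN))$ on which one pass over the clients, with zero delay, gives $\mathbb E\operatorname{gen}\ge c_1$.*

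With the same work per client as in (c), synchronous FedZO with $M=N$ needs $\tilde\Omega(N)$ passes to overfit any loss with $\Delta\le2$. In the worst case, generalization is thus governed by the number of separate sums the server acts on.

## 5 Conclusion

Summing messages along independent Gaussian directions keeps the variance reduction of a whole cohort while revealing about as much as a single client. This determines the worst-case generalization rate of finite-precision FedZO up to logarithms, with no regularity assumption on the loss. Two questions remain open: whether Theorem 4 can be improved from $T$ to $\sqrt T$, and whether the factor $\log_2(2R)$ in Theorem 1(b) is needed.

# Appendix

## A. Notations

| Notation | Description |
|---|---|
| $N,n,M,T$ | numbers of clients, samples per client, clients per round, and rounds |
| $b,K,R$ | directions per message; size and radius of $\mathcal A$ |
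| $\delta,P,p$ | grid width, number of positive levels, and $\log(2P+1)$ |
| $\gamma$ | standard Gaussian law on the Euclidean space at hand |
| $\mathcal L(Z\mid X)$ | conditional law of $Z$ given $X$ |
| $\mathsf D(Z)$ | relative entropy of $\mathcal L(Z)$ with respect to $\gamma$ |
| $\mathsf D(Z\mid X)$ | the same for $\mathcal L(Z\mid X)$; a random variable, not averaged over $X$ |

## B. Proofs of Main Results

### B.1. Lemmas

We use the following standard facts and their conditional versions:

$$\mathbb E\,\mathsf D(Z\mid X)=\mathsf D(Z)+I(X;Z),\qquad\mathsf D(Z)\ge\tfrac12\|\mathbb EZ\|^2.\tag{2}$$

The Donsker–Varadhan inequality gives $\mathbb E\|Z\|^2\le4\mathsf D(Z)+2\dim Z$. This supplies all the second moments in this subsection.

For a standard Gaussian $\Gamma$ independent of everything else, put

$$Z_\theta=Z\cos\theta+\Gamma\sin\theta,\qquad\dot Z_\theta=-Z\sin\theta+\Gamma\cos\theta.$$

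**Lemma 1** (de Bruijn's identity; see [20, Section 5.2]). *If $\mathsf D(Z)<\infty$, then*

$$\mathsf D(Z)=\int_0^{\pi/2}\mathbb E\big\|\mathbb E[\dot Z_\theta\mid Z_\theta]\big\|^2\cot\theta\,d\theta.$$

This is the integral of relative Fisher information along the Ornstein–Uhlenbeck flow, with $e^{-s}=\cos\theta$. The score of $Z_\theta$ relative to $\gamma$ is $-\cot\theta\,\mathbb E[\dot Z_\theta\mid Z_\theta]$, and $ds=\tan\theta\,d\theta$.

**Lemma 2.** *(a) (Shannon–Stam [21].) If $Z,Z'$ are independent with finite $\mathsf D$, and $a^2+a'^2=1$, then*
$$\mathsf D(aZ+a'Z')\le a^2\mathsf D(Z)+a'^2\mathsf D(Z')+aa'\langle\mathbb EZ,\mathbb EZ'\rangle.$$

*(b) (Entropic Brascamp–Lieb [22].) Let $B_i$ be linear maps on a Euclidean space with $B_iB_i^*=I$ and $\sum_ic_iB_i^*B_i=I$, where $c_i\ge0$. Then $\sum_ic_i\mathsf D(B_iZ)\le\mathsf D(Z)$.*

Both parts also follow from Lemma 1 and the conditional Jensen inequality.

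The next lemma is our form of dependence balance. Private records $X=(X_1,\dots,X_N)$ and a public record $\Pi$ start empty and grow in finitely many steps. A *private step* appends a variable $Z_i$ to each $X_i$. A *public step* appends a variable $O$ to $\Pi$. In each summand below, $X$ and $\Pi$ are the records just before that step. Let $W$ be the final public record, and define

$$J=\sum_{\rm public}I(X;O\mid\Pi),\qquad J_i=\sum_{\rm public}I(X_i;O\mid\Pi).$$

Call a private step *independent* if, given $(X,\Pi)$, the $Z_i$ are independent and the law of $Z_i$ depends only on $(X_i,\Pi)$.

**Lemma 3.** *We have*
$$J=\sum_{\rm private}I(Z;W\mid X,\Pi),\qquad J_i=\sum_{\rm private}I(Z_i;W\mid X_i,\Pi).$$
*Every independent step satisfies $\sum_iI(Z_i;W\mid X_i,\Pi)\le I(Z;W\mid X,\Pi)$.*

**Proof.** By the chain rule, both expressions for $J$ equal $\sum_{s<t}I(Z^s;O^t\mid X^{<s},\Pi^{<t})$, where $s$ ranges over private steps and $t$ over public steps. The same argument applies to $J_i$. For an independent step,

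$$I(Z_i;W\mid X_i,\Pi)\le I(Z_i;W,X\mid X_i,\Pi)=I(Z_i;W\mid X,\Pi).$$

Now sum over $i$, using superadditivity of mutual information for independent variables. $\square$

The next two lemmas concern a single sum, in the following setting.

**Setting (★).** The vector $X=(X_1,\dots,X_N)$ has an *arbitrary* joint law. Given $X$, the vectors $U_1,\dots,U_N\in\mathbb R^d$ are independent, and the law of $U_i$ depends only on $X_i$. Each $\kappa_i=\mathsf D(U_i\mid X_i)$ is integrable. The weights $\alpha_i=\alpha_i(X_i)\ge0$ satisfy $\sum_i\alpha_i^2=1$ almost surely. Put

$$Y=\sum_i\alpha_iU_i,\qquad\kappa=\mathbb E\sum_i\alpha_i^2\kappa_i.$$

By data processing, $\mathsf D(Y\mid X)\le\sum_i\kappa_i$. Hence $I(X;Y)<\infty$.

**Lemma 4.** *In (★), for every $\lambda\in(0,1)$,*
$$(1-\lambda)I(X;Y)\le\lambda\sum_iI(X_i;Y)+\frac\kappa{4\lambda}.$$

**Proof.** Build each $U_{i,\theta}$ with its own Gaussian $\Gamma_i$. The sum $\sum_i\alpha_i\Gamma_i$ is standard Gaussian and independent of $(X,U)$. We may therefore take $Y_\theta=\sum_i\alpha_iU_{i,\theta}$ and $\dot Y_\theta=\sum_i\alpha_i\dot U_{i,\theta}$. Fix $\theta$ and set

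$$\xi_i=\alpha_i\,\mathbb E[\dot U_{i,\theta}\mid X_i,U_{i,\theta}],\qquad\xi=\sum_i\xi_i.$$

Conditional independence gives $\xi=\mathbb E[\dot Y_\theta\mid X,U_{1,\theta},\dots,U_{N,\theta}]$. Define

$$\rho=\mathbb E[\xi\mid X,Y_\theta]-\mathbb E[\xi\mid Y_\theta],\qquad\rho_i=\mathbb E[\rho\mid X_i,Y_\theta].$$

Use (2), Lemma 1, the tower property and Pythagoras' theorem. With all integrals taken against $\cot\theta\,d\theta$,

$$I(X;Y)=\int\mathbb E\|\rho\|^2,\qquad I(X_i;Y)=\int\mathbb E\|\rho_i\|^2,\qquad\kappa=\int\sum_i\mathbb E\|\xi_i\|^2.\tag{3}$$

Let $\bar\xi_i=\mathbb E[\xi_i\mid X]$, which is a function of $X_i$, and let $\zeta=\sum_i(\xi_i-\bar\xi_i)$. Given $X$, the summands of $\zeta$ are independent and centered. Thus

$$\sum_i\mathbb E\|\bar\xi_i\|^2+\mathbb E\|\zeta\|^2=\sum_i\mathbb E\|\xi_i\|^2.$$

Since $\rho$ is an orthogonal projection of $\xi$ in $L^2$,

$$\begin{aligned}\mathbb E\|\rho\|^2=\mathbb E\langle\rho,\xi\rangle&=\sum_i\mathbb E\langle\rho_i,\bar\xi_i\rangle+\mathbb E\langle\rho,\zeta\rangle\\&\le\lambda\sum_i\mathbb E\|\rho_i\|^2+\lambda\,\mathbb E\|\rho\|^2+\frac1{4\lambda}\sum_i\mathbb E\|\xi_i\|^2.\end{aligned}$$

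Integrate and apply (3). $\square$

**Lemma 5.** *In (★), suppose $\alpha_i^2\le1/2$ for all $i$. Then, for every random variable $W$,*
$$\sum_iI(U_i;W\mid X_i,Y)\le2I(U;W\mid X,Y)+2I(X;Y)+4\kappa.$$

**Proof.** Assume the right side is finite. Put

$$c_i=1-\alpha_i^2,\qquad U^\perp=(U_i-\alpha_iY)_{i\le N},\qquad\hat U_i=\frac{U_i-\alpha_iY}{\sqrt{c_i}},\qquad Y_i=\frac{Y-\alpha_iU_i}{\sqrt{c_i}}.$$

The weight $c_i\ge1/2$ is a function of $X_i$. Given $(X_i,Y)$, the vectors $U_i$ and $\hat U_i$ determine each other. So (2) yields

$$\frac12\sum_iI(U_i;W\mid X_i,Y)\le\sum_i\mathbb E[c_i\mathsf D(\hat U_i\mid X_i,Y,W)]-\sum_i\mathbb E[c_i\mathsf D(\hat U_i\mid X_i,Y)].\tag{4}$$

*The first sum.* Given $X$, the vector $U^\perp$ lies in $E=\{u:\sum_i\alpha_iu_i=0\}$, and $U\mapsto(Y,U^\perp)$ is an isometry onto $\mathbb R^d\times E$. On $E$, the maps $B_iu=u_i/\sqrt{c_i}$ satisfy the hypotheses of Lemma 2(b). By (2), conditioning on $X$ instead of $X_i$ can only increase the first sum. That sum is therefore at most

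$$\mathbb E\,\mathsf D(U^\perp\mid X,Y,W)=I(U;W\mid X,Y)+\sum_i\mathbb E\kappa_i-\mathbb E\,\mathsf D(Y\mid X).\tag{5}$$

The equality uses (2) and the chain rule for relative entropy.

*The second sum.* Given $X_i$, the vectors $U_i$ and $Y_i$ are independent. Moreover,
$$(Y,\hat U_i)=(\alpha_iU_i+\sqrt{c_i}\,Y_i,\ \sqrt{c_i}\,U_i-\alpha_iY_i)$$
is an orthogonal image of $(U_i,Y_i)$. The chain rule gives

$$\mathbb E[\mathsf D(\hat U_i\mid X_i,Y)\mid X_i]=\kappa_i+\mathsf D(Y_i\mid X_i)-\mathsf D(Y\mid X_i).$$

Let $m_i=\alpha_i\mathbb E[U_i\mid X_i]$ and $m=\sum_im_i=\mathbb E[Y\mid X]$. By Lemma 2(a),

$$c_i\mathsf D(Y_i\mid X_i)\ge\mathsf D(Y\mid X_i)-\alpha_i^2\kappa_i-\langle m_i,\mathbb E[m-m_i\mid X_i]\rangle.$$

Since $\sum_i\langle m_i,m-m_i\rangle\le\|m\|^2$, the second sum in (4) is at least

$$\sum_i\mathbb E\kappa_i-2\kappa+\sum_i\mathbb E[\alpha_i^2\mathsf D(Y\mid X_i)]-\mathbb E\|m\|^2.\tag{6}$$

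A mixture minimizes the average relative entropy from its components. Hence

$$\mathbb E[\mathsf D(Y\mid X)\mid X_i]-\mathsf D(Y\mid X_i)\le\mathbb E\big[\mathrm{KL}(\mathcal L(Y\mid X)\,\|\,\mathcal L(Y))\mid X_i\big].$$

Multiplying by $\alpha_i^2$, taking expectations and summing gives

$$\sum_i\mathbb E[\alpha_i^2\mathsf D(Y\mid X_i)]\ge\mathbb E\,\mathsf D(Y\mid X)-I(X;Y).\tag{7}$$

By (5)–(7), the right side of (4) is at most

$$I(U;W\mid X,Y)+I(X;Y)+2\kappa+\mathbb E\big[\|m\|^2-2\mathsf D(Y\mid X)\big].$$

The last term is nonpositive by (2). $\square$

### B.2. Proof of Theorem 1

We describe the protocol by records and steps as in Lemma 3, arranged so that $\Pi$ determines the sums of all completed rounds. The first step appends $S_i$ to $X_i$. It is independent, and Lemma 3 gives

$$I(S;G^{1:T})\le I(S;W)\le J.$$

Fix a round and omit its superscript. In both cases below, $X_i$ contains all the earlier private variables on which client $i$'s rule depends. The round begins with the private step that appends $A_i$, where $A_i=0$ for unselected clients. This step is independent.

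For a selected client, let $e^{-\ell_i}$ be the conditional probability of the realized value of $A_i$, given the preceding records. Given the updated records, the pairs $(V_i,\omega_i)$ are independent. Each has its prior law conditioned on an event of probability $e^{-\ell_i}$, and this event is determined by $(X_i,\Pi)$. Hence $\mathsf D(V_i\mid X,\Pi)\le\ell_i$. Since $\mathbb Ee^{\ell_i}\le K$, Jensen's inequality gives

$$\mathbb E\max_{i\in\mathcal M_t}\ell_i\le\log\mathbb E\sum_{i\in\mathcal M_t}e^{\ell_i}\le\ell:=\log(MK).\tag{8}$$

If $A_i\ne0$, put $U_i=V_iA_i/\|A_i\|$. For fixed $A_i$ this map sends $\gamma$ to $\gamma$, so $\mathsf D(U_i\mid X,\Pi)\le\ell_i$. If $A_i=0$, let $U_i$ be an independent standard Gaussian.

**(a)** Complete the round with two public steps.

1. Announce $\sigma^2=\sum_i\|A_i\|^2$. This is an integer in $[0,MR^2]$, so the step contributes at most $h=\log(1+MR^2)$ to $J$.
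2. Announce $Y=G^t/\sigma$, or $Y=0$ if $\sigma=0$.

Condition on the public record before the second step. If $\sigma=0$, that step carries no information. Otherwise (★) holds with $\alpha_i=\|A_i\|/\sigma$, which is a function of $X_i$ because $\sigma$ is now fixed. By (8), the average of $\kappa$ over the public record is at most $\ell$. Every public step contributes a finite amount, so $J<\infty$.

Apply Lemma 4 with $\lambda=1/4$ and sum over the rounds:

$$\tfrac34J\le\tfrac14\sum_iJ_i+T\ell+\tfrac34Th.$$

Memoryless clients never use old matrices or coins, so nothing else needs to be recorded. All private steps are independent, and Lemma 3 gives $\sum_iJ_i\le J$. Therefore $J\le2T\ell+\frac32Th$.

**(b)** We first remove dominant clients. As long as some remaining client has $\|A_i\|^2$ larger than half of the remaining total, move it to a set $\mathcal P$. At the first removal the total is below $2R^2$. Each removal more than halves the total, and a removal requires a total of at least 1. Hence

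$$|\mathcal P|\le q:=2\log_2(2R).$$

Let $\sigma^2=\sum_{i\notin\mathcal P}\|A_i\|^2$. For $i\notin\mathcal P$ put $\alpha_i=\|A_i\|/\sigma$, with $0/0=0$, so that $\alpha_i^2\le1/2$. For $i\in\mathcal P$ put $\alpha_i=0$ and replace $U_i$ by an independent standard Gaussian. Complete the round with five steps.

1. Public: $\mathcal P$, $(A_i)_{i\in\mathcal P}$ and $\sigma^2$.
2. Public: $(V_i)_{i\in\mathcal P}$.
3. Public: $Y=\sum_i\alpha_iU_i$. The public record now determines $G^t$.
4. Private: append $U_i$.
5. Private: append $(V_i,\omega_i)$ for the selected clients.

The variable in Step 1 takes at most $(1+MK)^q(1+MR^2)$ values, given the earlier public record. By (2) and (8), Step 2 contributes at most $\mathbb E\sum_{i\in\mathcal P}\ell_i\le q\ell$. Put $\ell'=\log(2MK)$. Since $\log(1+MR^2)\le q\ell'$, these two steps together contribute at most $3q\ell'$ to $J$.

Step 1 reveals a function of $X$. Given $X$ and the earlier public record, Step 2 is independent of all the $U_i$. So, conditionally on the public record before Step 3, (★) holds whenever $\sigma>0$, and $\kappa$ again averages to at most $\ell$. As before, $J<\infty$. Lemma 4 with $\lambda=1/10$ gives

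$$0.9J\le0.1\sum_iJ_i+2.5\,T\ell+3qT\ell'.\tag{9}$$

Step 5 is independent. Indeed, once all the $A_i$ and $U_i$ are recorded, $Y$ imposes no further condition. Each pair $(V_i,\omega_i)$ is then conditioned only on functions of itself that are specified by $(X_i,\Pi)$.

Step 4 is independent when $\sigma=0$. When $\sigma>0$, apply Lemma 5 conditionally on the public record before Step 3. The resulting terms $I(X;Y\mid\Pi)$ sum over the rounds to at most $J$. Summing over all private steps with Lemma 3, we obtain

$$\sum_iJ_i\le2J+2J+4T\ell.$$

Substitute this into (9). Since $q\ge2$,

$$J\le T(5.8\,\ell+6q\ell')\le9qT\ell'=18\,T\log_2(2R)\log(2MK).\qquad\square$$

### B.3. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** (a) We use the supersample argument of [7]. Draw independent $z_{ij}^+,z_{ij}^-\sim\mathcal D_i$ and uniform signs $\varepsilon_{ij}$, and train on the samples $z_{ij}^{\varepsilon_{ij}}$. Put

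$$\Phi(w,\varepsilon)=\frac1{nN}\sum_{i,j}\varepsilon_{ij}\big(f_i(w;z_{ij}^-)-f_i(w;z_{ij}^+)\big),\qquad s^2=\frac1{(nN)^2}\sum_{i,j}\Delta_i(z_{ij}^+,z_{ij}^-)^2.$$

The unused samples are independent of $(S,\hat w)$. Hence $\operatorname{gen}(\hat w)=\mathbb E[\Phi(\hat w,\varepsilon)\mid S,\hat w]$.

Condition on all the $z_{ij}^\pm$. The clients' sign vectors are independent inputs, so Theorem 1 gives $I(\varepsilon;\hat w)\le\mathcal I$. For fixed $w$ and $\lambda>0$ we have $\mathbb E_\varepsilon e^{\lambda|\Phi(w,\varepsilon)|}\le2e^{\lambda^2s^2/2}$. The Donsker–Varadhan inequality, optimized over $\lambda$, bounds the conditional mean of $|\Phi(\hat w,\varepsilon)|$ by $s\sqrt{2(\mathcal I+\log2)}$. Finally, $\mathbb Es\le\Delta/\sqrt{nN}$.

(b) Let $a$ be the probability of $\{|\operatorname{gen}(\hat w)|>\epsilon\}$. Under the product of the laws of $S$ and $\hat w$, this event has probability at most $e^{-u}$. Data processing gives $\mathcal I\ge au-\log2$. $\square$

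**Proof of Corollary 1.** We have $w^{t+1}=w^t-\eta_t\delta G^t/(Mb_2)$, so Remark 1 applies. Since $p>1$,

$$\log(1+MbP^2)\le\log M+\log b+2p\le\log M+3bp.$$

Thus $\mathcal I\le T(6.5\,bp+3.5\log M)$, and $2(\mathcal I+\log2)\le16T(bp+\log M)$. $\square$

### B.4. Proof of Theorem 3

For $v\sim\mathcal N(0,I_d)$, the vector $\langle g,v\rangle v$ has mean $g$, and its $j$-th coordinate has variance $\|g\|^2+g_j^2$. Consider a 1-smooth function with gradient $g$, and let $P=\infty$. The rounded finite difference differs from $\langle g,v\rangle$ by at most $\mu\|v\|^2+\delta$. So the estimator differs from $b_2^{-1}\sum_l\langle g,v_l\rangle v_l$ by a vector whose $L^2$ norm is at most

$$\epsilon_0=\mu(d+4)^{3/2}+\delta\sqrt d.\tag{10}$$

*Construction.* Set

$$\ell=\log(eC),\qquad r=\min\{Mn,\lfloor c_0b_2\tau/\ell^2\rfloor\},\qquad d=rC,\qquad\eta=\sqrt{Mnr}/\tau,\qquad w^1=0.$$

Write $w=(w_1,\dots,w_C)$ with blocks in $\mathbb R^r$. Let $\lambda_0=1$ and $\lambda_u=(1+1/|u|)^{\operatorname{sgn}(u)/(2\tau)}$ for $u\ne0$. Then $|\lambda_u-1|\le1/(2\tau|u|)$. Samples $(j,s)$ are uniform on $[r]\times\{\pm1\}$. A client in cohort $c$ has the loss

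$$f_i(w;(j,s))=\sum_{c'=1}^C\frac{1-\lambda_{c-c'}}{2\eta}\|w_{c'}\|^2-s\tanh(w_{c,j}).$$

This loss is 1-smooth, and $\Delta\le2$. Each cohort writes its data into its own block, expands the blocks already written, and contracts those still to come.

Let $y_{c,j}$ be $\sqrt{r/(Mn)}$ times the sum of the signs of cohort $c$'s samples with index $j$. Then $\mathbb Ey_{c,j}^2=1$ and $\mathbb Ey_{c,j}^4\le3+r/(Mn)\le4$. Also,

$$\operatorname{gen}(w)=\sqrt{\frac r{Mn}}\cdot\frac1d\sum_{c,j}y_{c,j}\tanh(w_{c,j}).\tag{11}$$

*Dynamics.* First take $P=\infty$. Fix a coordinate $(c,j)$ and omit its index. Let $u(t)$ be the index of the cohort active in round $t$, minus $c$. Then

$$w^{t+1}=\lambda_{u(t)}w^t+\mathbf 1\{u(t)=0\}\,\frac y\tau\tanh'(w^t)+\nu^t+e^t.$$

Here $\nu^t$ has mean zero given $S$ and the past, and $\|e^t\|_{L^2}\le\eta\epsilon_0$.

Define $h^{t+1}=\lambda_{u(t)}h^t$, normalized so that $h^t=1$ when $u(t)=0$. For $u(t)\ne0$, both $(h^t)^2$ and $(h^{t+1})^2$ lie in $[\,|u(t)|,\,|u(t)|+1\,]$. We have $w^t/h^t=a^t+\xi^t$, where

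$$a^t=\frac y\tau\sum_{t'<t,\ u(t')=0}\tanh'(w^{t'}),\qquad\xi^t=\sum_{t'<t}\frac{\nu^{t'}+e^{t'}}{h^{t'+1}}.$$

The drift satisfies $ya^t\ge0$, and $|a^t|$ is nondecreasing and at most $|y|$.

*Noise.* We show by induction on $t$ that $\big\|\max_{t'\le t}|\xi^{t'}|\big\|_{L^2}\le10^{-6}$ for all coordinates. This is trivial for $t=1$. If it holds for $t$, then $\mathbb E(w^{t'}/h^{t'})^2\le4$ for all $t'\le t$.

The data-dependent part of a local gradient has mean square norm at most $1/n$, because $0\le\tanh'\le1$. Its support is disjoint from that of the quadratic part. So every client active in a round $t'\le t$ satisfies

$$\eta^2\,\mathbb E\|\nabla F_{S_i}\|^2\le\sum_{0<|u|<C}\frac{4r(|u|+1)}{4\tau^2u^2}+\frac{\eta^2}n\le\frac{(4\ell+M)r}{\tau^2},$$

where $F_{S_i}$ is its local empirical risk. Consequently,

$$\mathbb E(\nu^{t'})^2\le\frac2{Mb_2}\cdot\frac{(4\ell+M)r}{\tau^2}\le\frac{10r\ell}{b_2\tau^2}.$$

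Also $\sum_{t'\le T}(h^{t'+1})^{-2}\le\tau(1+2\ell)\le3\tau\ell$. Doob's inequality now gives

$$\Big\|\max_{t'\le t+1}|\xi^{t'}|\Big\|_{L^2}\le2\sqrt{30c_0}+T\eta\epsilon_0.$$

This is at most $10^{-6}$ for a small absolute $c_0$ and for $\mu,\delta$ inverse polynomial in $2nNTb_2$. The induction is complete.

*Signal.* The event $\mathcal E=\{\max_t|\xi^t|\le10^{-3}\}$ fails with probability at most $10^{-6}$. Since $\tanh'\ge0.7$ on $[-0.6,0.6]$, on $\mathcal E$ we have $|a^{T+1}|\ge\min\{0.5,\,0.7|y|\}$. As $h^{T+1}\ge1$, on $\mathcal E$ the product $y\tanh(w^{T+1})$ is always at least $-0.002$, and it is at least $0.16$ when $|y|\ge1/2$.

The Paley–Zygmund inequality gives $\mathbb P(|y|\ge1/2)\ge9/64$. Cauchy–Schwarz gives $\mathbb E[|y|\mathbf 1_{\mathcal E^c}]\le10^{-3}$. Hence

$$\mathbb E[y\tanh(w^{T+1})]\ge0.16\,(9/64-10^{-6})-0.003\ge0.01.$$

By (11), $\mathbb E\operatorname{gen}(w^{T+1})\ge0.01\sqrt{r/(Mn)}$.

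*Finite range.* By the gradient bound above, each of the $TMb_2$ finite differences has second moment at most polynomial in $2nNTb_2$. Chebyshev's inequality and a union bound give a polynomially large $P$ such that none exceeds $P\delta$ in absolute value, except with probability $10^{-3}/\sqrt{Mn}$. Outside this exceptional event, the runs with finite and infinite $P$ coincide. Since $|\operatorname{gen}|\le1$, the finite-precision run has $\mathbb E\operatorname{gen}\ge0.008\sqrt{r/(Mn)}$. Finally,

$$\frac r{Mn}\ge\min\Big\{1,\ \frac{c_0Tb_2}{2\ell^2nN}\Big\}.\qquad\square$$

### B.5. Proofs of Corollary 2 and Theorem 4

**Proof of Corollary 2.** A finite difference $a$ satisfies $|a|\le\|v\|$. Capping it at $P\delta$ changes it by at most $a^2/(P\delta)$. So (10) holds with $\mu$ replaced by $\mu+1/(P\delta)$, and we can arrange $\epsilon_0\le\epsilon/3$ with $p=O(\log(2d/\epsilon))$.

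Apart from this error, the averaged estimator is unbiased for $\nabla F_S(w^t)$. Its variance is at most $(d+1)/(Mb_2)+2/M\le s^2:=4d/(Mb_2)$. Since $\eta\le1/6$, smoothness gives

$$\mathbb EF_S(w^{t+1})\le\mathbb EF_S(w^t)-\tfrac\eta4\mathbb E\|\nabla F_S(w^t)\|^2+\tfrac34\eta\epsilon_0^2+\tfrac32\eta^2s^2.$$

Summing over $t$ yields $\mathbb E\|\nabla F_S(\hat w)\|^2\le4/(\eta T)+3\epsilon_0^2+6\eta s^2\le\epsilon^2$. Now apply (1) with $Tb_2=O(d/(M\epsilon^4))$. $\square$

**Proof of Theorem 4.** Write each direction as $v=\varrho g/\|g\|$, where $g$ is standard Gaussian and the radius $\varrho$ is independent of $g$. Let $a(x)$ be the finite difference at $x$ along $v$. Then

$$|a(x)|\le L\varrho,\qquad|a(x)-a(\bar x)|\le2L\|x-\bar x\|/\mu.$$

Define a shadow run with the same randomness, in which $a(\bar x)v$ is replaced by $Q(a(\bar x)\varrho/\|g\|)\,g$, with $\delta=L/\sqrt P$. Treating $\varrho$ as a private coin, this is a memoryless direction-sum protocol. It therefore satisfies (1).

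The argument of $Q$ can leave $[-P\delta,P\delta]$ only if $\|g\|<\varrho^2/\sqrt P$. Given $\varrho$, this has probability at most $\varrho^2/\sqrt P$, and the replacement error is then at most $L\varrho^2$. Otherwise the error is at most $\delta\|g\|$. The mean error is thus at most $4Ld^2/\sqrt P$.

Let $\Lambda=1+4\eta L\sqrt d/\mu$. Since $\mathbb E\varrho\le2\sqrt d$, each local step multiplies the mean distance between the two runs by at most $\Lambda$ and adds at most $4\eta Ld^2/\sqrt P$. Server averaging preserves this bound. Hence

$$\mathbb E\|w^{T+1}-\bar w^{T+1}\|\le\mu d^{3/2}\Lambda^{TH}/\sqrt P.$$

The function $\operatorname{gen}$ is $2L$-Lipschitz. With $P=\lceil(1+2L\mu d^{3/2}\sqrt{nN}/\Delta)^2\Lambda^{2TH}\rceil$, the two runs differ in $\mathbb E|\operatorname{gen}|$ by at most $\Delta/\sqrt{nN}$. Substitute this $P$ into (1). $\square$

### B.6. Proofs of Theorem 5 and Theorem 6

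**Proof of Theorem 5.** Let $m=nN$, $k=\lceil\log_2m\rceil$ and $q=12m$. All samples are uniform on $[2m]$.

There is a matrix $B\in\{0,1\}^{q\times2m}$ such that $Bx\bmod2$ has at least $q/4$ ones for every nonzero $x\in\{0,1\}^{2m}$. Indeed, by Hoeffding's inequality a random matrix fails with probability at most $4^me^{-q/8}<1$. The unit vectors $u(x)=q^{-1/2}((-1)^{(Bx)_j})_{j\le q}$ then have pairwise distances at least 1.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1/2,1/2)$, and equal to 1 near 0. Let $\varphi$ be smooth, compactly supported, and equal to $2y^2-1$ on $[-1,1]$. Write $w=(w_0,w_1,\dots,w_{k+2})\in\mathbb R\times(\mathbb R^q)^{k+2}$ and $y_l=\sqrt q\,w_l$ for $l\ge1$. Define

$$\psi_{1,j}=m2^{-k}B_{jz},\qquad\psi_{2,j}=\cos(\pi y_{1,j}),\qquad\psi_{l,j}=\varphi(y_{l-1,j})\quad(l\ge3),$$

$$f(w;z)=-w_0-\sum_{l=1}^{k+2}\frac{\chi(w_0-l+1)}q\sum_{j=1}^q\psi_{l,j}\sin y_{l,j}-\sum_{x:\,x_z=1}\chi(\|w_{k+2}-u(x)\|).$$

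At any point, at most one $l$ and one $x$ contribute. Each average over $j$ has gradient entries $O(q^{-1/2})$, and its Hessian is block diagonal with bounded blocks of size at most two. So $f$ has absolute Lipschitz and smoothness constants. Only the term $l=1$ and the last sum depend on $z$, so $\Delta\le2$.

Start gradient descent at 0. By induction, before step $l$ we have $w_0=l-1$ and $w_l=\dots=w_{k+2}=0$. That step increases $w_0$ by 1, sets $y_l$ to the sample average of $\psi_l$, and changes nothing else.

Let $n_j$ be the sum of $B_{jz}$ over the samples $z$. Then $y_{1,j}=2^{-k}n_j$, and the double-angle formula gives $y_{k+2,j}=\cos(\pi n_j)$. Thus $w_{k+2}=u(x)$, where $x$ marks the points that occur an odd number of times in $S$.

At the final iterate, $f(w;z)=-(k+2)-x_z$. Hence $\operatorname{gen}\ge\|x\|_1/m-\|x\|_1/(2m)$. Counting the points that occur exactly once gives $\mathbb E\|x\|_1\ge m(1-\frac1{2m})^{m-1}\ge m/2$. Therefore $\mathbb E\operatorname{gen}\ge1/4$. $\square$

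**Proof of Theorem 6.** Condition on the schedule. The directions and coins of a message affect nothing before its first use, so we may regard them as drawn at that time.

(a) A stale iterate is a function of earlier sums. The run is therefore a memoryless direction-sum protocol with $T$ rounds.

(b) Each message is used during an interval of at most $t_0+1$ consecutive updates. Group the messages by this interval. There are at most $(t_0+1)T$ groups, and each contains at most one message per client. Announce the group sums in order of first use. Every server update is a function of the groups whose intervals have begun. Every message starts from an iterate determined by groups announced before its own. This is a memoryless direction-sum protocol with at most $(t_0+1)T$ rounds.

(c) Apply Theorem 3 with $M=1$, $T=N$ and $b_2=\lceil n\log^2(eN)/c_0\rceil$, where we may assume $c_0\le1$. $\square$
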